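# Beyond RANKBOOST+: optimal rates for boosting binary weak rankers

Claude

*Autonomous unpublished manuscript*

**Abstract**
RANKBOOST+ combines binary weak rankers of advantage $\gamma$ into an ensemble whose rank loss after $T$ rounds is at most $\exp(-2\gamma^2T)$. We show that this exponent can be doubled. Our first algorithm attains rank loss $\kappa\exp(-4\gamma^2T)$ on any set of preferences of density $1/\kappa$, and a single run meets both this bound and the old one up to constant factors. The combined bound has the optimal exponent at every density. Neither RANKBOOST+ nor the two variants of RANKBOOST attain it with every weak learner. We then determine, up to a factor $1+o(1)$, how many rounds are needed to rank a given sample perfectly. The answer depends on the star forests in the preference graph, and it can be a quarter of the RANKBOOST+ bound. A second algorithm achieves it on every sample. The matching lower bound holds, for every $\gamma$, on every two-level sample without a dominant instance, and it extends to more levels when $\gamma$ is small.

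**Keywords** Ranking · Boosting · RankBoost · Lower bounds

## 1 Introduction

A search engine that knows which documents a user prefers would like a scoring function that reproduces those preferences. The data for such a task are pairs of instances, and the pairs overlap heavily. A hundred relevant documents and a thousand irrelevant ones already give a hundred thousand pairs.

Boosting builds the scoring function from weak rankers that are only a little better than guessing. RANKBOOST (Freund et al. 2003) adapts ADABOOST (Freund and Schapire 1997) to this task by treating each pair as an example. Connamacher et al. (2020) changed the treatment of tied pairs and obtained RANKBOOST+. Their main guarantee is that the rank loss is at most $\exp(-2\gamma^2T)$ when every round has advantage $\gamma$.

This is also the rate for classification. It is the right rate when no two pairs share an instance, but it takes no account of overlap. It leaves open whether overlap can be exploited for general preferences, and by how much.

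We answer both questions. An algorithm that we call RB-T squares the bound on dense samples, without needing to know $\gamma$. A second algorithm, RB-M, uses $\gamma$ and is optimal sample by sample: for a broad family of preference graphs, its number of rounds matches a lower bound for that same graph, including the leading constant.

Section 2 reviews the existing guarantees and shows why new algorithms are needed. Section 3 presents RB-T, and Section 4 presents RB-M and the lower bound. All proofs are in the appendix.

## 2 RANKBOOST and RANKBOOST+

A sample $S$ is a set of $m$ distinct critical pairs $(x,y)$, written so that $x$ should be ranked above $y$. Let $U$ be the set of instances that occur first in some pair, and $V$ the set of those that occur second. These sets may overlap. Put $\mathscr X=U\cup V$, and define the inverse density

$$\kappa=\frac{|U||V|}{m}\ge 1 .$$

For example, if instances are rated on equally populated levels and all pairs with different ratings are critical, then $\kappa<2$.

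The rank loss $\hat R_1(g)$ is the fraction of pairs with $g(x)\le g(y)$. The loss $\hat R_2(g)$ counts a tie as half an error, so $\hat R_1/2\le\hat R_2\le \hat R_1$. We call $g$ *perfect* if these losses are zero.

The *edge* of a binary ranker $h:\mathscr X\to\{0,1\}$ under a distribution $D$ on $S$ is

$$r=\sum_{(x,y)\in S}D(x,y)\,(h(x)-h(y))=\varepsilon^+-\varepsilon^- ,$$

where $\varepsilon^+,\varepsilon^-,\varepsilon^0$ are the weights of the correct, reversed and tied pairs. For $0<\gamma<\frac12$, a *$\gamma$-weak learner* returns a binary ranker with edge at least $2\gamma$ for every $D$. We write

$$I=-\ln(1-4\gamma^2)\ge4\gamma^2 .$$

In round $t$, a booster chooses $D_t$, receives $h_t$ with edge $r_t$, and sets $g_t=g_{t-1}+\alpha_th_t$, starting from $g_0=0$.

### 2.1 Existing guarantees

**Theorem 1** (Connamacher et al. 2020, Theorem 2) *Let $\alpha_t'$ be the weight of $h_t$ before round $t$, and let $\delta_t=\varepsilon_t^--\varepsilon_t^++\varepsilon^0_t\tanh\alpha'_t$. Then RANKBOOST+ satisfies $\hat R_2(g_T)\le\exp(-\frac12\sum_t\delta_t^2)$. If $|\delta_t|\ge2\gamma$ in every round, then $\hat R_2(g_T)\le\exp(-2\gamma^2T)$.*

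When $h_t$ is new or makes no ties, $|\delta_t|=|r_t|$. The theorem guarantees a perfect ranking after about $\ln m/(2\gamma^2)$ rounds.

Following that paper, we write RB-D and RB-C for the discrete and continuous variants of RANKBOOST. The analysis of Freund et al. (2003) gives $\hat R_1\le\prod_t\sqrt{1-r_t^2}\le e^{-IT/2}$ for both. Boosting by majority (Freund 1995), applied to the pairs, has the same exponent. Later work on the convergence of the surrogate loss (Telgarsky 2012; Mukherjee et al. 2013) and on generalization (Høgsgaard 2026) concerns other quantities.

More is known when $S=U\times V$. The distribution of RB-D is then a product, and its normalizer $\varepsilon_t^0+2\sqrt{\varepsilon_t^+\varepsilon_t^-}$ is at most $1-r_t^2$. The rate $e^{-IT}$ for $\kappa=1$ is therefore implicit in Freund et al. (2003); see also Rudin and Schapire (2009). We extend this rate to arbitrary preferences. We also improve on it for $S=U\times V$ when the two sides are unbalanced.

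### 2.2 Room for improvement

One might hope to get a better exponent for dense samples by analyzing the existing algorithms more carefully. No analysis that uses only the size of the edges can do so.

**Proposition 1** *Let $0<\gamma<\gamma'<\frac12$. There are a constant $C$ and arbitrarily large samples with $\kappa\le C$, each with a $\gamma$-weak learner, on which RB-D, RB-C and RANKBOOST+ all have $\hat R_2(g_T)\ge1/m$ for every $T\ge 1$ with $(1-4\gamma'^2)^{T/2}>C/m$.*

The weak learner in this example does not maximize the edge. The proof of Theorem 1 does not use maximization either.

## 3 Improving RANKBOOST+

### 3.1 Defining $\hat E_3$

The exponential losses $\hat E_1$ and $\hat E_2$ of RANKBOOST and RANKBOOST+ charge each pair. Our loss charges each instance against a threshold. Call functions $u:U\to\mathbb R$ and $v:V\to\mathbb R$ *admissible* if $u(x)\ge v(y)$ for every $(x,y)\in S$.

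Fix $\beta\in[0,1]$. Let $\mu$ be the mixture that gives weight $\beta$ to the uniform distribution on $U$ and weight $1-\beta$ to the distribution of the first element of a uniformly random pair. Define $\nu$ on $V$ in the same way, using the second element. Set

$$\hat E_3(g)=\min_{u,v\text{ admissible}}\ \frac12\Big[\sum_{x\in U}\mu(x)e^{u(x)-2g(x)}+\sum_{y\in V}\nu(y)e^{2g(y)-v(y)}\Big].\tag{1}$$

Lin and Li (2006) use exponential losses with thresholds between rating levels, and Zheng et al. (2008) use isotonic regression to choose ranking updates. In (1) each instance has its own thresholds. The next lemma turns the optimal thresholds into a distribution on pairs.

**Lemma 1** *For positive weights $c$ on $U$ and $c'$ on $V$, the sum $\sum_xc(x)e^{u(x)}+\sum_yc'(y)e^{-v(y)}$ has an admissible minimizer. At the minimizer there is a function $f\ge0$ on $S$, supported on pairs with $u(x)=v(y)$, such that*

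$$\sum_yf(x,y)=c(x)e^{u(x)},\qquad\sum_xf(x,y)=c'(y)e^{-v(y)}.$$

### 3.2 The RB-T algorithm

**Algorithm 1** RB-T (threshold RANKBOOST). For $t=1,\dots,T$:

1. Solve (1) at $g_{t-1}$, and let $D_t$ be proportional to the function $f$ of Lemma 1.
2. Obtain a binary ranker $h_t$, with edge $r_t$ under $D_t$.
3. Set $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$ and $g_t=g_{t-1}+\alpha_th_t$.

Both marginals of $D_t$ have full support. So if $|r_t|=1$, then $h_t$ or $-h_t$ is perfect and we stop.

### 3.3 Theoretical properties of RB-T

**Theorem 2** *On every sample and for every sequence of binary weak rankers, RB-T satisfies*

$$(1-\beta)\,\hat R_1(g_T)+\beta\sqrt{\hat R_1(g_T)/\kappa}\ \le\ \prod_{t=1}^T\sqrt{1-r_t^2}.\tag{2}$$

*In particular, with $\beta=1$ and a $\gamma$-weak learner,*

$$\hat R_2(g_T)\le\hat R_1(g_T)\le\kappa e^{-IT}\le\kappa\exp(-4\gamma^2T).$$

Taking $\beta=0$ gives $e^{-IT/2}$, which is at most the bound of Theorem 1. Taking $\beta=\frac12$ gives $\min\{2e^{-IT/2},\,4\kappa e^{-IT}\}$ in one run. On the samples of Proposition 1 with $\gamma'$ close to $\gamma$, RB-T needs about half as many rounds as the three earlier algorithms. If pairs may repeat, the proof of (2) holds with $\kappa$ multiplied by the largest multiplicity.

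### 3.4 Why does the exponent double?

Each sum in (1) decays at the ADABOOST rate. A pair can be misranked only if the exponential terms of its two instances have product at least one. In a dense sample, a random pair behaves, up to the factor $\kappa$, like two independent instances. The two decay rates therefore multiply.

## 4 The optimal number of rounds

Throughout this section $\gamma$ is fixed and $m\to\infty$. The $o(1)$ terms in Theorems 3 and 4 are uniform over samples and weak learners.

### 4.1 Defining $T_\gamma(S)$

Let $\mathrm{kl}(\tau,p)=\tau\ln\frac\tau p+(1-\tau)\ln\frac{1-\tau}{1-p}$. For $A,B\ge0$, let $\mathsf T(A,B)$ be the largest $t\ge0$ for which there are $0\le q\le\tau\le p\le1$ with

$$p-q\ge2\gamma,\qquad t\,\mathrm{kl}(\tau,p)\le A,\qquad t\,\mathrm{kl}(\tau,q)\le B.\tag{3}$$

Informally, toss $e^A$ coins of bias $p$ and $e^B$ coins of bias $q$. Then $\mathsf T(A,B)$ is the number of tosses for which the best coin of the second kind can keep up with the worst coin of the first kind.

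**Proposition 2** *The function $\mathsf T$ is continuous, symmetric, nondecreasing, homogeneous of degree one, and positive away from the origin. Its superlevel sets are convex. Moreover,*

$$\mathsf T(0,A+B)\le\mathsf T(A,B)\le\frac{A+B}{I},\qquad \mathsf T(A,A)=\frac{2A}{I},\tag{4}$$

$$(1-16\gamma^2)\frac{(\sqrt A+\sqrt B)^2}{8\gamma^2}\le\mathsf T(A,B)\le\frac{(\sqrt A+\sqrt B)^2}{8\gamma^2}.\tag{5}$$

View $S$ as a bipartite graph on disjoint copies of $U$ and $V$. An *$(a,b)$-forest* is a subgraph made of $a$ vertex-disjoint stars, with all centers on one side and $b/a\ge1$ leaves per star. It need not be induced. Define

$$T_\gamma(S)=\max\{\mathsf T(\ln a,\ln b):\ S\text{ contains an }(a,b)\text{-forest}\}.$$

The following partition is a coarse form of the density decomposition of a graph (cf. Fujishige 1980).

**Lemma 2** *The sets $U$ and $V$ can each be partitioned into $J\le2\log_2m+2$ classes with the following property. Whenever a pair of $S$ joins a class $U'$ to a class $V'$, there is an $(a,b)$-forest with $a\ge\min(|U'|,|V'|)$ and $b\ge\frac12\max(|U'|,|V'|)$.*

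### 4.2 The RB-M algorithm

Let $\omega$ be the distribution on $\mathscr X$ that picks one of the $2J$ classes uniformly and then picks a uniform member of it. Let

$$\mathcal K=\{\pi\in[0,1]^{\mathscr X}:\ \pi(x)-\pi(y)\ge2\gamma\text{ for all }(x,y)\in S\}.$$

If a $\gamma$-weak learner exists, then $\mathcal K$ is nonempty by the minimax theorem. The algorithm aims to keep the votes as concentrated as independent coin tosses with biases $\pi$, for some $\pi\in\mathcal K$.

Put $n=\lceil\ln m\rceil$ and $\Lambda=\{j/n:j\in\mathbb Z,\ |j|\le n^2\}$. With $x\sim\omega$ and $\lambda$ uniform on $\Lambda$, define

$$\Psi_t(\pi)=\mathbb E_{x,\lambda}\,\frac{e^{\lambda g_t(x)}}{(1-\pi(x)+\pi(x)e^\lambda)^t}.$$

Let $L_t=\Psi_t/t$ for $t\ge1$, and let $L_0(\pi)=-\mathbb E_{x,\lambda}\ln(1-\pi(x)+\pi(x)e^\lambda)$. These functions are smooth and convex on $\mathcal K$.

**Algorithm 2** RB-M (mixture RANKBOOST). For $t=0,1,\dots$:

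1. Let $\pi_t$ minimize $L_t$ over $\mathcal K$.
2. Let $D_{t+1}$ be proportional to the Lagrange multipliers of the pair constraints, or uniform if they all vanish.
3. Obtain $h_{t+1}$ from the weak learner and set $g_{t+1}=g_t+h_{t+1}$.

The design combines the method of mixtures (Robbins 1970), projection onto a target set (Blackwell 1956), and the use of a Chernoff bound as a potential (Young 1995). Each round of RB-T or RB-M solves a separable convex program with $O(m)$ linear constraints. We assume exact solutions and count only calls to the weak learner.

### 4.3 Matching upper and lower bounds

**Theorem 3** *On every sample and with every $\gamma$-weak learner, RB-M is perfect after at most $(1+o(1))\,T_\gamma(S)$ rounds.*

Call $S$ *graded with $d$ levels* if some $\ell:\mathscr X\to\{1,\dots,d\}$ has $\ell(x)=\ell(y)+1$ for all $(x,y)\in S$. For $d=2$ this allows any bipartite graph. Call a class of binary rankers *$\gamma$-good* if, under every distribution on $S$, some member has edge at least $2\gamma$.

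**Theorem 4** *Fix $d\ge2$, and suppose that $d=2$ or $\gamma<\frac1{4(d-1)}$. Let $S$ be graded with $d$ levels, with no instance in more than $m/\ln^5m$ pairs. There is a $\gamma$-good class of at most $\lceil\ln^2m\rceil$ rankers such that every perfect linear combination uses at least $(1-o(1))\,T_\gamma(S)$ of them.*

The class is fixed in advance and the weights are arbitrary real numbers. The lower bound therefore applies to every booster that outputs a linear combination, even if its weak learner maximizes the edge.

Adding pairs implied by transitivity changes neither the perfect rankers nor, by the minimax theorem, the $\gamma$-good classes. The two theorems thus apply to rating data, with one query or many, after keeping only the pairs between consecutive levels.

Table 1 gives some examples. In the last row, the optimum approaches a quarter of the bound of Theorem 1 as $\sigma\to0$.

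**Table 1** Rounds needed for a perfect ranking, to leading order for small $\gamma$

| Two-level sample | Best guarantee in Sect. 2.1 | Optimal |
|---|---|---|
| Disjoint pairs | $\ln m/(2\gamma^2)$ | $\ln m/(2\gamma^2)$ |
| Regular, not complete, $n$ instances per side | $\ln m/(2\gamma^2)$ | $\ln n/(2\gamma^2)$ |
| Complete, sides $m^\sigma$ and $m^{1-\sigma}$ | $\ln m/(4\gamma^2)$ | $(\sqrt\sigma+\sqrt{1-\sigma})^2\ln m/(8\gamma^2)$ |

The first corollary shows that Theorem 2 has the optimal exponent at every density. The second covers nonzero target losses in the bipartite scenario.

**Corollary 1** *Fix $\gamma$ and $\xi>0$. For all large $T$ and every integer $k\ge1$, there are a sample with $\kappa\le k$ and a $\gamma$-good class such that every linear combination $g$ of $T$ members has*

$$\hat R_2(g)\ge e^{-\xi T}\min\{e^{-IT/2},\ ke^{-IT}\}.$$

**Corollary 2** *Fix $0<\sigma\le\frac12$ and $0<s\le1$, and put $A=\min(\sigma,s/2)$. Let $S=U\times V$, with $U$ and $V$ disjoint and $|U|=m^{\sigma+o(1)}$. Against the worst $\gamma$-weak learner, $(\mathsf T(A,s-A)+o(1))\ln m$ rounds are necessary and sufficient for a linear combination to reach rank loss at most $m^{-s}$.*

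## 5 Conclusion

The exponent $2\gamma^2$ in the guarantee for RANKBOOST+ comes from treating pairs as unrelated examples. Charging instances instead doubles the exponent on dense samples. With a finer potential, it gives the optimal number of rounds for each sample covered by Theorem 4. Our results concern training loss, and we have not tested the algorithms on data. We leave open the optimal number of rounds for samples that do not reduce to graded ones, and the effect of solving the convex programs approximately.

## A Proofs for Sections 2 and 3

**Proof of Proposition 1** Put $\theta=\frac{1+2\gamma'}{1-2\gamma'}$ and $k=\lceil\theta/(\gamma'-\gamma)\rceil$. The sample consists of disjoint blocks $0,\dots,k$. Block 0 is a single pair, and each other block is a complete $n\times n$ bipartite graph. Then $\kappa=(kn+1)^2/(kn^2+1)\le k+1$.

The weak learner sorts the blocks by decreasing weight and takes the shortest prefix of weight at least $\frac12+\gamma$. It ranks these blocks correctly and reverses the rest. There are no ties, so all three algorithms use the ADABOOST update. Up to normalization, this multiplies the weights of the reversed blocks by $\frac{1+r_t}{1-r_t}$.

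Let $W_i$ be the current weight of block $i$. In a round with $r_t\le2\gamma'$, any inequality $W_i\le\theta W_j$ is preserved. Indeed, $W_i/W_j$ grows only when $i$ is reversed and $j$ is correct. In that case it was at most 1, and it grows by a factor of at most $\theta$.

Initially $W_i\le\theta W_j$ for all $i$ and all $j\ge1$. These inequalities imply $W_i\le\theta/k\le\gamma'-\gamma$, and hence $r_t\le2\gamma'$. By induction they hold in all rounds.

If block 0 is reversed in each of the first $T$ rounds, then $g_T$ reverses it. Otherwise, in some round it is at least as heavy as a reversed block $j\ge1$. From then on $W_i\le\theta W_j\le\theta^2W_0$ for all $i$. Writing $(x,y)$ for block 0, we get

$$\frac1{(k+1)\theta^2}\le D_{T+1}(x,y)=\frac{e^{g_T(y)-g_T(x)}}{m\prod_t\sqrt{1-r_t^2}} .$$

With $C=(k+1)\theta^2$, the condition on $T$ gives $g_T(y)>g_T(x)$. □

**Proof of Lemma 1** On a sublevel set, $u$ is bounded above and $v$ is bounded below. Every element of $U$ and of $V$ lies in a pair, so admissibility supplies the opposite bounds. Hence a minimizer exists. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold there. With $f$ as the multipliers, these conditions are the assertions of the lemma. □

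**Proof of Theorem 2** Taking $u=v=0$ shows that $\hat E_3(0)\le1$. Let $u,v,f$ be optimal at $g_{t-1}$. By Lemma 1, each sum in (1) equals $\sum f$, so $\sum f=\hat E_3(g_{t-1})$.

The thresholds $u+\alpha_t$ and $v+\alpha_t$ are admissible. Use them at $g_t$, and write $s=2h_t-1\in\{-1,1\}$. This gives

$$\begin{aligned}\hat E_3(g_t)&\le\frac12\sum_{(x,y)\in S}f(x,y)\big(e^{-\alpha_ts(x)}+e^{\alpha_ts(y)}\big)\\&=\hat E_3(g_{t-1})(\cosh\alpha_t-r_t\sinh\alpha_t)=\hat E_3(g_{t-1})\sqrt{1-r_t^2}.\end{aligned}$$

It remains to bound the left side of (2) by $\hat E_3(g_T)$. With $u,v$ optimal at $g_T$, put $\varphi(x)=e^{u(x)-2g_T(x)}$ and $\chi(y)=e^{2g_T(y)-v(y)}$. Every pair with $g_T(x)\le g_T(y)$ has $\varphi(x)\chi(y)\ge1$. Therefore

$$\hat R_1\le\frac1m\sum_{(x,y)\in S}\frac{\varphi(x)+\chi(y)}2 .\tag{6}$$

Let $\bar\varphi$ and $\bar\chi$ be the uniform averages over $U$ and $V$. We also have $\hat R_1\le\frac1m\sum_{U\times V}\varphi(x)\chi(y)=\kappa\bar\varphi\bar\chi$, so

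$$\sqrt{\hat R_1/\kappa}\le\frac{\bar\varphi+\bar\chi}2 .\tag{7}$$

Add $1-\beta$ times (6) to $\beta$ times (7). The right side of the result is $\hat E_3(g_T)$. □

## B Proofs for Section 4

### B.1 The function $\mathsf T$

For $A,B\ge0$, let $p(\tau)$ be the largest $p\ge\tau$ with $\mathrm{kl}(\tau,p)\le A$. Let $q(\tau)$ be the smallest $q\le\tau$ with $\mathrm{kl}(\tau,q)\le B$.

For $\tau<1$, the function $\mathrm{kl}(\tau,\cdot)$ increases strictly from 0 to $\infty$ on $[\tau,1)$, and it is jointly continuous there. Also $\tau\le p(\tau)\le1$. So $p(\tau)$ is jointly continuous in $\tau\in[0,1]$ and $A$, and the same holds for $q(\tau)$ and $B$. Hence

$$\Gamma(A,B)=\max_{\tau\in[0,1]}\,\big(p(\tau)-q(\tau)\big)$$

is continuous. It is symmetric, by the reflection $z\mapsto1-z$. The next lemma supplies the correlation between a center and its leaves that the lower bound needs.

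**Lemma 3** *Let $0\le A\le B$ and $B>0$. The maximum defining $\Gamma(A,B)$ is attained at some $\tau\in(0,1)$, where $\mathrm{kl}(\tau,p)=A$ and $0<q<\frac12<p<1$. There are distributions $P$ and $Q$ of a pair of bits $(X,Y)$ such that:*

1. *the means of $(X,Y)$ are $(p,q)$ under $P$ and $(\tau,\tau)$ under $Q$;*
2. *the relative entropy $\mathrm{KL}(Q\|P)$ equals $B$;*
3. *if $A<B$, both have full support, and if $A=B$, then $Y=1-X$ and $\tau=\frac12$.*

**Proof** For $0<\tau<1$ both constraints are tight. Implicit differentiation gives

$$p'=\frac{p(1-p)}{p-\tau}\int_\tau^p\frac{dz}{z(1-z)},\qquad q'=\frac{q(1-q)}{\tau-q}\int_q^\tau\frac{dz}{z(1-z)},$$

with $p'=1$ when $A=0$. As $\tau\to0$ we have $q'<1$, while $p'=1$ or $p'\to\infty$. As $\tau\to1$ we have $p'\le1$ and $q'\to\infty$. The maximizer is therefore interior, and it satisfies $p'=q'$. If $p\le\frac12$, then $p'\ge1>q'$. If $q\ge\frac12$, then $q'>1\ge p'$. Hence $q<\frac12<p$.

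Let $Z_1(X)$ be the likelihood ratio of Bernoulli$(\tau)$ to Bernoulli$(p)$, and $Z_2(Y)$ that of Bernoulli$(\tau)$ to Bernoulli$(q)$. Their values are the endpoints of the intervals

$$\mathcal I_1=\Big[\frac\tau p,\frac{1-\tau}{1-p}\Big],\qquad\mathcal I_2=\Big[\frac{1-\tau}{1-q},\frac\tau q\Big],$$

both of which contain 1. The formulas above say that $1/p'$ and $1/q'$ are the logarithmic means of the endpoints of $\mathcal I_1$ and $\mathcal I_2$. The logarithmic mean

$$\frac{w-z}{\ln w-\ln z}=\int_0^1w^\theta z^{1-\theta}\,d\theta$$

increases strictly in each argument. Since $p'=q'$, either the intervals coincide or one lies in the interior of the other.

The chord of $z\ln z$ over $\mathcal I_1$ has height $A$ at $z=1$, and the chord over $\mathcal I_2$ has height $B$ there. By strict convexity, $\mathcal I_1=\mathcal I_2$ if $A=B$, and $\mathcal I_1$ lies in the interior of $\mathcal I_2$ if $A<B$.

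We can therefore define $P$ by drawing $X\sim$ Bernoulli$(p)$ and then drawing $Y$ so that $\mathbb E[Z_2\mid X]=Z_1$. Then $\mathbb EZ_2=1$, which forces $Y\sim$ Bernoulli$(q)$. Put $Q=Z_2P$. Both marginals of $Q$ are Bernoulli$(\tau)$, and $\mathrm{KL}(Q\|P)=\mathbb E_Q\ln Z_2=B$. The third claim follows from the relative position of the intervals. □

**Proof of Proposition 2** Let $(A,B)\ne(0,0)$. The function $t\mapsto\Gamma(A/t,B/t)$ tends to 1 as $t\to0$ and to 0 as $t\to\infty$. It decreases strictly, because the maximizer is interior. So $\mathsf T(A,B)$ is the unique root of $\Gamma(A/t,B/t)=2\gamma$. This gives positivity and continuity away from the origin. Continuity at the origin follows from (5).

Symmetry, monotonicity and homogeneity are immediate. The function $\mathrm{kl}$ is jointly convex, so for each $t$ the points $(A,B)$ for which (3) is feasible form a convex set. This and symmetry give the first inequality in (4).

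By the inequalities of Jensen and Cauchy–Schwarz,

$$\mathrm{kl}(\tau,p)+\mathrm{kl}(\tau,q)\ge-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)\ge-\ln\big(1-(p-q)^2\big).$$

Equality holds at $\tau=\frac12$ and $p,q=\frac12\pm\gamma$. This proves the rest of (4).

The upper bound in (5) follows from Pinsker's inequality $\mathrm{kl}(\tau,p)\ge2(\tau-p)^2$. For the lower bound we may assume $\gamma<\frac14$. Take $\tau=\frac12$, and split the gap $2\gamma$ between $p-\tau$ and $\tau-q$ in the ratio $\sqrt A:\sqrt B$. Then use $\mathrm{kl}(\frac12,\frac12+z)\le2z^2/(1-16\gamma^2)$ for $|z|\le2\gamma$. □

Homogeneity and uniform continuity on compact sets give a fact that we use repeatedly. If the arguments of $\mathsf T$ are $O(\ln m)$, then changing them by $o(\ln m)$ changes its value by $o(\ln m)$.

### B.2 The upper bound

**Proof of Lemma 2** Apply Lemma 1 with all weights equal to 1. For $j\in\mathbb Z$, let $U_j=\{x:2^j\le e^{2u(x)}<2^{j+1}\}$, and define $V_j$ from $v$ in the same way. The function $f$ joins $U_j$ only to $V_j$.

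The weights $f(x,y)e^{v(y)}$ sum to 1 at each $y$ and to $e^{2u(x)}$ at each $x$. Hence

$$2^j|U_j|\le|V_j|\le2^{j+1}|U_j|.\tag{8}$$

In particular, at most $2\log_2m+2$ indices have nonempty classes.

If $j\ge0$, the same weights show that each $W\subseteq U_j$ has at least $2^j|W|$ neighbors in $V_j$. Hall's theorem gives a $(|U_j|,2^j|U_j|)$-forest. If $j<0$, the weights $f(x,y)e^{-u(x)}$ similarly give a $(|V_j|,2^{-j-1}|V_j|)$-forest. By (8), in both cases $a=\min(|U_j|,|V_j|)$ and $b\ge\frac12\max(|U_j|,|V_j|)$.

Now let a pair join $U_i$ to $V_j$. Admissibility gives $i\ge j$, so $|V_i|/|U_i|\ge|V_j|/|U_j|$ by (8). If $|U_i|\le|U_j|$, the forest for index $j$ suffices. Otherwise $|V_i|\ge|V_j|$, and the forest for index $i$ suffices. □

Some two classes are joined by at least $m/J^2$ pairs, so some forest has $ab\ge m/(2J^2)$. Together with (4) and $a\le b\le m$, this shows that $T_\gamma(S)=\Theta(\ln m)$.

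**Lemma 4** *Fix $\xi>0$, let $m$ be large, and run RB-M with a $\gamma$-weak learner and any distribution $\omega$. Suppose that $U'\times V'\subseteq S$, that $\omega(U'),\omega(V')\ge m^{-2}$, and that $g_T(x)\le g_T(y)$ throughout $U'\times V'$. Then*

$$T\le\mathsf T\big(-\ln\omega(U'),-\ln\omega(V')\big)+\xi\ln m.$$

**Proof** For $h\in\{0,1\}$ and $p\in[0,1]$,

$$\frac{e^{\lambda h}}{1-p+pe^\lambda}=1+(h-p)\frac{e^\lambda-1}{1-p+pe^\lambda}.$$

For every $t\ge0$ this gives the identity

$$\Psi_{t+1}(\pi)=\Psi_t(\pi)-\langle\nabla L_t(\pi),\,h_{t+1}-\pi\rangle.\tag{9}$$

The Karush–Kuhn–Tucker conditions at $\pi_t$ give

$$\nabla L_t(\pi_t)=\sum_{(x,y)\in S}f(x,y)(\mathbf e_x-\mathbf e_y)+\sum_x(c^0_x-c^1_x)\mathbf e_x .$$

Here $f,c^0,c^1\ge0$ are supported on the tight pair constraints, on $\{\pi_t=0\}$, and on $\{\pi_t=1\}$, respectively. The inner product in (9) at $\pi_t$ is therefore at least

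$$\sum_{(x,y)\in S} f(x,y)\big(h_{t+1}(x)-h_{t+1}(y)-2\gamma\big)\ge0 .$$

Thus $\Psi_{t+1}(\pi_{t+1})\le\Psi_{t+1}(\pi_t)\le\Psi_t(\pi_t)$. Since $\Psi_0\equiv1$, we obtain $\Psi_T(\pi_T)\le1$.

By averaging, some $x\in U'$ satisfies, for all $\lambda\in\Lambda$,

$$\lambda\frac{g_T(x)}T-\ln\big(1-\pi_T(x)+\pi_T(x)e^\lambda\big)\le\frac{\ln|\Lambda|-\ln\omega(U')}T.\tag{10}$$

Some $y\in V'$ satisfies the corresponding inequality.

Suppose that the lemma fails along a sequence with $m\to\infty$. Then $T\ge\xi\ln m$. Pass to a subsequence on which $-\ln\omega(U')/T\to A$ and $-\ln\omega(V')/T\to B$, and on which

$$\pi_T(x)\to p,\qquad\pi_T(y)\to q,\qquad g_T(x)/T\to\tau_1,\qquad g_T(y)/T\to\tau_2 .$$

Then $p-q\ge2\gamma$ and $\tau_1\le\tau_2$. Every real $\lambda$ is a limit of grid points, $\ln|\Lambda|=o(T)$, and

$$\sup_{\lambda\in\mathbb R}\big[\lambda\tau-\ln(1-p+pe^\lambda)\big]=\mathrm{kl}(\tau,p).$$

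So (10) gives $\mathrm{kl}(\tau_1,p)\le A$, and likewise $\mathrm{kl}(\tau_2,q)\le B$.

Let $\tau$ be the point of $[q,p]$ nearest to $\tau_1$. Then $\mathrm{kl}(\tau,p)\le A$ and $\mathrm{kl}(\tau,q)\le B$, so $\mathsf T(A,B)\ge1$. By continuity and homogeneity,

$$T\le(1+o(1))\,\mathsf T\big(-\ln\omega(U'),-\ln\omega(V')\big).$$

The last factor is $O(\ln m)$, so this contradicts the assumed failure. □

**Proof of Theorem 3** Suppose that $g_T(x)\le g_T(y)$ for a pair joining classes $U'$ and $V'$. We have $\omega(x)\ge1/(2J|U'|)$ and $\omega(y)\ge1/(2J|V'|)$. Apply Lemma 4 to $\{x\}\times\{y\}$, and take the forest given by Lemma 2. Then

$$T\le\mathsf T(\ln(4Ja),\ln(4Jb))+o(\ln m)\le T_\gamma(S)+o(\ln m).$$

The theorem follows because $T_\gamma(S)=\Theta(\ln m)$. □

### B.3 The lower bound

Random constructions are the usual source of lower bounds for boosting and for sparse strategies (Freund 1995; Klein and Young 2015). Ours correlates each center with its leaves according to Lemma 3. It handles all weight vectors at once by the symmetry argument of Wendel (1962). We use two standard facts.

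* A Binomial$(n,p)$ variable equals $j$ with probability at least $(n+1)^{-1}e^{-n\,\mathrm{kl}(j/n,p)}$ (Cover and Thomas 2006, Sect. 11.1).
* Any $n$ hyperplanes through the origin cut $\mathbb R^T$ into at most $2\sum_{i<T}\binom{n-1}i$ regions (see Cover 1965). For $n=2T$ this number is $2^{2T-1}$.

**Proof of Theorem 4** *Choosing a forest.* At most $2Jm/\ln^2m=o(m)$ pairs meet a class of Lemma 2 that has fewer than $\ln^3m$ members. Hence two classes of size at least $\ln^3m$ are joined by at least $m/(2J^2)$ pairs. They give a forest with $a\ge\ln^3m$ and $ab\ge m^{1-o(1)}$. By (4), its value $\mathsf T(\ln a,\ln b)$ is at least $\mathsf T(0,\ln m)-o(\ln m)$.

Every forest with $a<\ln^3m$ has value at most $\mathsf T(0,\ln m)+o(\ln m)$. So some forest with $a\ge\ln^3m$ has value $T_\gamma(S)-o(\ln m)$.

Keep only the stars whose centers lie in the most common level. Now $a\ge(\ln^3m)/d$, the value is still $T_\gamma(S)-o(\ln m)$, and the vertices of the forest are distinct instances. We may assume that the centers are the preferred instances. Otherwise, reverse all pairs and replace each ranker $h$ by $1-h$.

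*Choosing parameters.* Suppose that the theorem fails. Then, for some $\xi\in(0,1)$ and a sequence of samples with $m\to\infty$, every $\gamma$-good class of the stated size has a perfect combination of at most $(1-\xi)T_\gamma(S)$ members. Pass to a subsequence on which $\ln a/\ln m\to A$ and $\ln b/\ln m\to B$. Then $0\le A\le B$, $B>0$, and $T_\gamma(S)/\ln m\to\mathsf T(A,B)$.

Choose $t$ and $t'$ with

$$(1-\xi)\mathsf T(A,B)<t<t'<\mathsf T(A,B),$$

and let $T$ be an even integer with $T\sim t\ln m$. Take $p,q,\tau,P,Q$ from Lemma 3 applied to $(A/t',B/t')$. The gap $r=p-q$ exceeds $2\gamma$, and it tends to $2\gamma$ as $t'\to\mathsf T(A,B)$. If $d\ge3$, we can therefore arrange that $(d-1)r\le\frac12$.

*The class.* Define a random ranker as follows. Each center receives a Bernoulli$(p)$ bit $X$. Given $X$, its leaves receive independent bits from $P(\cdot\mid X)$. Different stars are independent. Every other instance $x$ receives an independent bit with mean $q+(\ell(x)-\ell_0)r$, where $\ell_0$ is the level of the leaves.

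For $d=2$ these means are $p$ and $q$. For $d\ge3$ they lie in $[0,1]$, because $q<\frac12<p$ and $(d-1)r\le\frac12$. Every pair has $\mathbb E[h(x)-h(y)]=r$.

Draw $N=\lceil\ln^2m\rceil$ independent rankers. By Hoeffding's inequality, their average has gap at least $2\gamma$ on all pairs, except with probability at most $me^{-N(r-2\gamma)^2/2}=o(1)$. In that case the class is $\gamma$-good. It remains to show that, with probability $1-o(1)$, no $T$ of the rankers have a perfect combination.

*Balanced pairs.* Fix $T$ of the $N$ indices, so that each instance has a vote vector in $\{0,1\}^T$. Call a center and one of its leaves *balanced* if their vectors have equally many ones.

Put $G=\lceil5T\ln N\rceil$. Form $2TG$ disjoint batches of $\lfloor a/(2TG)\rfloor$ stars each. Since $2TG=O(\ln^2m\,\ln\ln m)$, each batch is nonempty and has $m^{A+o(1)}$ stars. We claim that a batch contains a balanced pair with probability $1-o(1/T)$.

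First we find a center with $(\tau+o(1))T$ ones.

* If $A>0$, each center has exactly $\lfloor\tau T\rfloor$ ones with probability at least $m^{-At/t'-o(1)}$. Since $t<t'$, such a center exists except with probability $\exp(-m^{\Omega(1)})$.
* If $A=0$, then $\tau=p$. The first center has within $T^{2/3}$ of $\tau T$ ones, except with probability at most $2\exp(-2T^{1/3})$.

If $A=B$, this center has $T/2$ ones and its leaves carry the complementary vector. The claim follows in this case.

Suppose that $A<B$, and condition on all the centers. The marginals of $Q$ agree, so $Q(1,0)=Q(0,1)$. Put $j=\lfloor TQ(1,0)\rfloor$. A leaf is balanced with the chosen center if it differs from it in exactly $j$ of the center's ones and exactly $j$ of its zeros. Apply the binomial estimate to these two sets of positions, and then the chain rule for relative entropy. The probability of this event is at least

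$$\exp\big(-T[\mathrm{KL}(Q\|P)-\mathrm{kl}(\tau,p)+o(1)]\big)=m^{-(B-A)t/t'-o(1)}.$$

The center has $b/a=m^{B-A+o(1)}$ conditionally independent leaves. One of them is balanced, except with probability $\exp(-m^{\Omega(1)})$. This proves the claim.

*Symmetry.* Fix an order on the pairs in each batch. Let $z$ be the center's vector minus the leaf's vector, for the first balanced pair. Whether this pair exists, and which pair it is, depend only on the numbers of ones. So, given that $z$ exists, its law is invariant under permutations of the $T$ coordinates. Its entries lie in $\{-1,0,1\}$ and sum to zero, so $-z$ is a permutation of $z$. Hence $z$ and $-z$ have the same law.

Divide the batches into $G$ groups of $2T$. Given that all $2T$ vectors of a group exist, they are independent and symmetric. A perfect combination with weights $w$ must have $\langle w,z\rangle>0$ for each of them. Multiplying the vectors by independent random signs does not change their joint law. By the bound on regions, at most half of the $2^{2T}$ sign choices admit such a $w$.

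A group therefore admits such a $w$ with probability at most $\frac12+o(1)\le\frac34$. The groups are independent. By a union bound over the choice of indices, a perfect combination of $T$ rankers exists with probability at most $N^T(3/4)^G=o(1)$. Zero weights are allowed, and $T>(1-\xi)T_\gamma(S)$ for large $m$. This is the desired contradiction. □

### B.4 The corollaries

**Proof of Corollary 1** Put $M=\lceil e^{(I/2+\xi/4)T}\rceil$, $j=\min(k,M)$ and $n=\lceil M/j\rceil$. Let $S$ consist of $j$ disjoint complete $n\times n$ bipartite graphs. Then $\kappa=j$ and $M\le m\le4M^2/j$, and every instance lies in at most $\sqrt m$ pairs.

The sample contains $M$ disjoint pairs, so (4) gives $T_\gamma(S)\ge2\ln M/I\ge(1+\frac\xi{2I})T$. For large $T$, Theorem 4 gives a $\gamma$-good class with no perfect combination of $T$ members. Every combination of $T$ members thus has

$$\hat R_2\ge\frac1{2m}\ge\frac18\min\Big\{\frac1M,\frac k{M^2}\Big\},$$

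which implies the claim. □

**Proof of Corollary 2** Put $t^*=\mathsf T(A,s-A)$. By monotonicity, symmetry and convexity of the superlevel sets, $t^*$ is the maximum of $\mathsf T(A',B')$ subject to $A'\le\sigma$ and $A'+B'\le s$. Fix a small $\xi>0$.

For sufficiency, let $\omega$ be the average of the uniform distributions on $U$ and $V$. Run RB-M with this $\omega$ for $T=\lceil(t^*+2\xi)\ln m\rceil$ rounds. The scores take at most $T+1$ values. If $\hat R_1>m^{-s}$, there are therefore sets $U'\subseteq U$ and $V'\subseteq V$ of constant score, with $g_T(x)\le g_T(y)$ on $U'\times V'$ and $\omega(U')\omega(V')\ge m^{-s-o(1)}$. Also $\omega(U')\ge m^{-\sigma-o(1)}$. Lemma 4 then gives $T\le(t^*+\xi+o(1))\ln m$, a contradiction.

For necessity, split $U$ into $a=\lceil m^{(1-\xi)A}\rceil$ nearly equal parts and $V$ into $b=\lceil m^{(1-\xi)(s-A)}\rceil$ nearly equal parts. Apply Theorem 4 to the complete bipartite graph on the parts, and regard its rankers as constant on each part. They form a $\gamma$-good class for $S$. Any combination of fewer than $((1-\xi)t^*-o(1))\ln m$ of them ties or reverses all pairs between some two parts. It therefore has $\hat R_2\ge1/(8ab)>m^{-s}$. Letting $\xi\to0$ completes the proof. □

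## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1–8.

Connamacher, H., Pancha, N., Liu, R., & Ray, S. (2020). RankBoost+: an improvement to RankBoost. *Machine Learning*, 109, 51–78.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

Cover, T. M., & Thomas, J. A. (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 256–285.

Freund, Y., Iyer, R., Schapire, R. E., & Singer, Y. (2003). An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4, 933–969.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 119–139.

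Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5, 186–196.

Høgsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

Klein, P., & Young, N. E. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44, 1154–1172.

Lin, H.-T., & Li, L. (2006). Large-margin thresholded ensembles for ordinal regression: Theory and practice. In *Algorithmic Learning Theory*.

Mukherjee, I., Rudin, C., & Schapire, R. E. (2013). The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14, 2315–2347.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1397–1409.

Rudin, C., & Schapire, R. E. (2009). Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10, 2193–2232.

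Telgarsky, M. (2012). A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13, 561–606.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica*, 11, 109–111.

Young, N. E. (1995). Randomized rounding without solving the linear program. In *ACM-SIAM Symposium on Discrete Algorithms* (pp. 170–178).

Zheng, Z., Zha, H., & Sun, G. (2008). Query-level learning to rank using isotonic regression. In *46th Annual Allerton Conference on Communication, Control, and Computing* (pp. 1108–1115).
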